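\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PR}{\mathsf{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Pacing at Every Time Scale: A Primal-dual Learning Algorithm for Pricing Replenished and Reusable Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm sets personalized prices for $T$ periods without knowing demand. Its resources are replenished or rented out, so it must respect a rate of consumption in every window of time. We show that such constraints do not make demand harder to learn. Any algorithm that learns to price under fixed unit costs can be turned into a policy that, on every sample path and in every window $I$, exceeds the target consumption of each resource by at most $7\sqrt{|I|\log T}$. The regret is that of the given algorithm plus $\sqrt T$, up to factors polynomial in the number of resources and $\log T$. For finite storage, queues and reusable resources, the regret then splits into this learning cost and a congestion cost. For one stored resource, we prove that a firm that knows demand pays the same congestion cost on every instance, up to a logarithmic factor in the storage size. For personalized pricing over a network with regular nonparametric demand, the learning cost is $\tilde O(\sqrt T)$.
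\end{abstract}

\section{Introduction}
Many firms that price dynamically do not sell from a fixed stock. A cloud provider or a rental company gets its units back. A grocer is resupplied continually but has little room for storage. A make-to-order plant works at a given speed and cannot let its backlog grow. None of them can offset a busy week by a quiet one next month. They must keep sales near a given rate throughout. This is difficult when demand is unknown, because price experiments move sales in directions that the firm cannot predict.

Chen and Gallego (2018) study personalized pricing with a fixed stock of one resource. They learn the shadow price of the stock, which splits the problem into unconstrained pricing problems, and obtain regret $\tilde O(\sqrt T)$ over $T$ consumers.\footnote{Their scale $n$ plays the role of our $T$. They work in continuous time and report regret relative to revenue.} Their algorithm lets inventory drift about $T^{3/4}$ units from the fluid path and repairs the drift in a final phase. They leave the case of several resources open, and they suggest that the design could serve other constrained learning problems. Behind this lies a general question: does a resource constraint make learning harder at all?

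We answer this question for arbitrary stationary demand models, any number of resources, and constraints that bind in every window of time, so that no final repair is possible.

\subsection{Contributions and Insights}
Suppose there are $L$ resources with target consumption rates $\rho_1,\dots,\rho_L$. Suppose also that the firm has a \emph{base learner} with regret $R(n)$ over $n$ periods when supply is unlimited and resources have fixed unit costs. We assume nothing about how it works or what it consumes. Theorem~\ref{thm:main} gives a policy whose consumption $c_t$ satisfies, on every sample path,
\begin{equation}\label{eq:intro}
\sum_{t\in I}c_{t,l}\le \rho_l|I|+7\sqrt{|I|\log T}\qquad\text{for every interval $I$ and resource $l$.}
\end{equation}
For rates bounded away from $0$ and $1$, its regret against the fluid benchmark is
\[
\cR=O\bigl(\Lambda R(\lceil T/\Lambda\rceil)+L^{3/2}\sqrt T\log T\bigr),\qquad \Lambda=\lceil L^3\log T\rceil .
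\]
The allowance in \eqref{eq:intro} is the one that Hoeffding's inequality gives a firm that knows demand and posts the fluid prices. It does not depend on $R$.

The theorem has three applications.
\begin{enumerate}
\item \emph{Storage and queues} (Theorem~\ref{thm:storage}). With a buffer of size $B$, the regret is $O(L\cR)$ plus a congestion cost. For fixed $L$, this cost is $\tilde O(T/B)$ in general and $\tilde O(T/B^2)$ when the fluid value is smooth. For one resource, Proposition~\ref{prop:lower} gives a matching lower bound on each instance.
\item \emph{Reusable resources} (Theorem~\ref{thm:reusable}). With capacities of order $C$, the congestion cost is $\tilde O(TC^{-1/2})$ for arbitrary holding times. It is $\tilde O(TC^{-2/3})$ when the fluid value is smooth and the holding times have a known law with a bounded max/min ratio.
\item \emph{Personalized pricing} (Corollary~\ref{cor:pricing}). With $M$ consumer types and regular valuations, $\cR=\tilde O(L^{3/2}\sqrt{MT})$ on any network, without smoothness or strong concavity. A fixed stock is a special case, so this includes the multi-resource problem of Chen and Gallego in discrete time.
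\end{enumerate}
Two insights come out of the analysis.
\begin{itemize}
\item Learning and control can be separated. A controller must change bid prices after every sale, while a learner needs a fixed objective. The two are compatible because the firm need not respond \emph{optimally} to the current bid prices. It only has to reach the fluid value, and it can do so against any sequence of bid prices (Proposition~\ref{prop:respond}).
\item The separation has a limit. If expected consumption must be below target in each single period, then regret $\sqrt T$ can become $T^{2/3}$ (Proposition~\ref{prop:safe}).
\end{itemize}

\subsection{Literature Review}
Nonparametric pricing with a fixed stock is studied by Besbes and Zeevi (2009, 2012), Wang et al.\ (2014) and Chen and Gallego (2018). Miao and Wang (2021, 2024) obtain $\tilde O(\sqrt T)$ regret for networks with smooth demand and strongly concave revenue. The 2024 paper identifies the conflict between frequent dual updates and nonparametric learning. It avoids the conflict by updating rarely, using a smooth and strongly convex dual function.

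Our model is a bandit problem with knapsacks (Badanidiyuru et al., 2018) with more constraints. The general reductions in that literature need more than a stochastic regret bound. Immorlica et al.\ (2022) use a learner that withstands an adaptive adversary, as do Bernasconi et al.\ (2024) for replenishable budgets. Sankararaman and Slivkins (2021) use a bound on sums of confidence radii. Sarkar and Sinha (2026) use regression oracles. The $\sqrt T$ algorithms for nonparametric pricing are instead analyzed for one fixed objective. Kumar and Kleinberg (2022) treat replenishment with finitely many arms.

For reusable resources with known demand, see Besbes et al.\ (2022) and Balseiro et al.\ (2023). The latter find the optimal order of loss among stock-dependent policies and attain it with two prices. Jia et al.\ (2024) learn over a finite menu of prices. For queues, the full-information trade-off between cost and backlog goes back to Berry and Gallager (2002), and in pricing to Kim and Randhawa (2018). The closest learning result is that of Yang et al.\ (2025), for a different, two-sided model. They obtain regret $\tilde O(T^{1-\gamma})$ with average queue length $\tilde O(T^{\gamma/2})$ for $\gamma\le1/6$. In our model, with regular demand and a smooth fluid value, this trade-off holds for the maximum queue length and all $\gamma\le 1/2$. We know of no earlier black-box reduction from window constraints to stochastic learning.

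Several of our tools are borrowed. The cuts follow the center-of-gravity method (see Bertsimas and Vempala, 2004). Reusing old cuts as primal solutions resembles the accuracy certificates of Nemirovski et al.\ (2010). Answering each multiplier only well enough is the idea of approachability (Blackwell, 1956); Feng et al.\ (2026) study a satisficing objective for bandits with knapsacks. The controller adapts online learning with guarantees on all intervals (Kapralov and Panigrahy, 2011; Daniely et al., 2015). The two-rate feedback rule and its lower bound follow the full-information papers above. The main new component is the responder of Section~\ref{sec:description}.

\section{Problem Formulation}
A firm operates for $T$ periods with $L$ resources. In period $t$ it takes an action $a_t$ from a measurable set $\mathcal A$. It then observes a revenue $r_t\in[0,1]$, a consumption vector $c_t\in[0,1]^L$, and possibly other data. Given the past and $a_t$, the law of this outcome depends only on $a_t$. The firm does not know the law. We write $\bar r(a)$ and $\bar c(a)$ for the means and extend them linearly to distributions on $\mathcal A$. A known \emph{null action}, such as a choke price, earns and consumes nothing.

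In personalized pricing, one consumer with a random type arrives in each period. An action is a rule that maps types to prices, and the realized type is part of the outcome.

We consider two models of supply, each with a vector $\rho$ of sustainable rates.
\begin{itemize}
\item \emph{Replenished inventory.} An observed delivery $b_t\in\mathbb R_+^L$ arrives at the start of period $t$. For a known $\sigma\ge0$, with probability at least $1-1/T$,
\begin{equation}\label{eq:delivery}
\Bigl|\sum_{t\in I}(b_{t,l}-\rho_l)\Bigr|\le\sigma\sqrt{|I|}+\sigma^2\qquad\text{for all intervals $I\subseteq\{1,\dots,T\}$ and all $l$.}
\end{equation}
Each stock starts at $B$ and must lie in $[0,2B]$ at the end of every period. Disposal is free. Constant deliveries have $\sigma=0$, and bounded i.i.d.\ deliveries have $\sigma=O(\sqrt{\log T})$.
\item \emph{Reusable resources.} Here $c_t\in\{0,1\}^L$, and resource $l$ has $C_l$ units, all free at the start. A unit taken in period $t$ is free again in period $t+U_{t,l}$. The vectors $U_t$ of positive integers are i.i.d.\ and independent of demand. Their means $\mu_l$ are known. We set $\rho_l=C_l/\mu_l$ and $\mu=\min_l\mu_l$.
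\end{itemize}
Fix $H$ with $4/H\le\rho_l\le1-1/H$ for all $l$, so that $H\ge5$. We assume $T\ge\max\{H,\Lambda\}$, since our regret bounds are otherwise trivial.

\subsection{The Full-information Benchmark}
For a rate vector $\nu\ge0$, the fluid value is
\[
V(\nu)=\sup\{\bar r(\xi):\ \xi\text{ a distribution on }\mathcal A,\ \bar c(\xi)\le\nu\}.
\]
It is concave and nondecreasing, with values in $[0,1]$. In particular $V(\lambda\nu)\ge\lambda V(\nu)$ for $\lambda\in[0,1]$. For \emph{bid prices} $z\ge0$, the Lagrangian is $\ell(a,z)=\bar r(a)+\ip{z}{\nu-\bar c(a)}$. Weak duality gives
\begin{equation}\label{eq:weak}
\sup_a\ell(a,z)\ge V(\nu)\qquad\text{for every }z\ge0 .
\end{equation}

The cost of congestion depends on the curvature of $V$. With $e_l$ the $l$th unit vector, define
\[
\omega(\rho,\delta)=\max_l\Bigl\{V(\rho)-\tfrac12V(\rho+\delta e_l)-\tfrac12V(\rho-\delta e_l)\Bigr\},\qquad 0\le\delta\le\min_l\rho_l .
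\]
Always $\omega(\rho,\delta)\le\delta/(2\min_l\rho_l)$. If $V$ has a Lipschitz gradient near $\rho$, then $\omega=O(\delta^2)$. If $V$ is affine near $\rho$, then $\omega=0$ for small $\delta$.

\subsection{The Learning Policy and the Target Regret}
The regret of a policy is $\Reg=TV(\rho)-\E\sum_t r_t$. With deliveries of mean $\rho$, no policy earns more than $TV(\rho)+HB$. With reusable resources, $V(\rho)$ bounds the long-run average revenue by Little's law. As usual in average-reward learning, the benchmark ignores gains from the empty start and the end of the horizon.

Let $Z=\{z\ge0:\|z\|_1\le H\}$ and $\Delta_z(a)=\sup_{a'}\ell(a',z)-\ell(a,z)$. Thus $\Delta_z(a)$ is the profit lost by action $a$ when resources cost $z$, and it does not depend on $\nu$. Our only assumption on demand is the following.

\begin{assumption}\label{asp:base}
For each $z\in Z$ and $n\le T$, the firm has an $n$-period policy $\mathcal B(z,n)$ for unlimited supply such that $\sum_{i=1}^n\Delta_z(a_i)\le R(n)$ with probability at least $1-T^{-2}$. The function $R$ is known.
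\end{assumption}

A bound in expectation is enough, by a standard boosting argument.

\begin{lemma}\label{lem:boost}
If the firm has such policies with a known bound $R_0(n)$ on the expected regret, then Assumption~\ref{asp:base} holds with $R(n)=O\bigl((R_0(n)+H\sqrt{n\log T})\log T\bigr)$.
\end{lemma}

When supply is slack at the optimum, a feasible policy is also a policy for the unconstrained problem, with the same benchmark. Unconstrained lower bounds therefore apply, such as $\sqrt T$ for pricing (Kleinberg and Leighton, 2003). Our target is to pay the unconstrained learning cost plus the congestion cost of an informed firm.

\section{The Primal-dual Pacing Algorithm}
The algorithm, which we call a \emph{pacer}, has a target $\nu\in[1/H,1]^L$. It consists of a \emph{controller} that sets bid prices and a \emph{responder} that chooses actions. We will run several pacers side by side, so a pacer may be called in only some periods. The decision to call it may depend on the past in any way.

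\subsection{The Intuition}
The controller announces a bid price $y_t$, and the responder tries to play an action with $\ell(a_t,y_t)\ge V(\nu)$. Suppose $a$ is optimal at another bid price $z$. By \eqref{eq:weak},
\[
\ell(a,y)\ge V(\nu)+\ip{y-z}{\nu-\bar c(a)} .
\]
So $a$ is good enough on a whole half-space of bid prices. The responder needs the base learner only on the convex set that past actions do not yet cover. It runs the learner at the centroid $z$ of that set.

The learner's actions are good at $z$ but are judged at $y_t$, and this loss must be paid at once. A large loss means that their Lagrangians are steep. The actions are then very good on the opposite side of $z$, and they cover a constant fraction of the remaining set.

One difficulty remains. The bid prices move and the learner keeps changing its action, so the slopes may cancel on average while each period still loses. We therefore also average the actions with weights that record where $y_t$ was. If the loss is large, one of $2L$ such averages is steep.

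\subsection{Description of the Algorithm}\label{sec:description}
\paragraph{The responder.}
It works in phases $k=1,2,\dots$, with convex sets $Z=F_1\supseteq F_2\supseteq\cdots$. Phase $k$ is opened only if $\vol(F_k)\ge T^{-L}\vol(Z)$. Otherwise no phase is open from then on. On opening phase $k$, let $z_k$ and $\Sigma_k$ be the mean and covariance of the uniform distribution on $F_k$, and start a fresh copy of $\mathcal B(z_k,n)$. A call with bid price $y_t\ge0$ is handled in one of three ways.
\begin{enumerate}
\item \emph{Shut off.} If $y_t\notin Z$, play the null action.
\item \emph{Learn.} If phase $k$ is open and $y_t\in F_k$, play the learner's next action and report the outcome to it. Put
\[
u_t=\frac{\Sigma_k^{-1/2}(y_t-z_k)}{L+1},\qquad w_t^0=1,\qquad w_t^{\pm i}=\max\{\pm u_{t,i},0\}\quad(i=1,\dots,L).
\]
For each $j\in\{0,\pm1,\dots,\pm L\}$, let $S^j=\sum_s w_s^j(\nu-c_s)$ and $W^j=\sum_s w^j_s$. The sums run over the learning periods of this phase so far.

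If $\|\Sigma_k^{1/2}S^j\|_2\ge8\theta$ for some $j\ne0$, close the phase with such a $j$ and $h=\theta$. Otherwise, if the phase has had $n$ learning periods, close it with $j=0$ and $h=0$. On closing, store the distribution $\xi_k$ that gives mass $w_s^j/W^j$ to $a_s$, and set
\[
\gamma_k(y)=\frac{\ip{y-z_k}{S^j}-h}{W^j},\qquad F_{k+1}=\{y\in F_k:\gamma_k(y)<0\}.
\]
\item \emph{Replay.} In all other cases, choose a closed phase $k$ that maximizes $\gamma_k(y_t)$, and draw $a_t$ from $\xi_k$.
\end{enumerate}

\paragraph{The controller.}
Let $G=\{\pm2^{-j}:1\le j\le\lceil\log_2T\rceil\}$. The controller keeps a number $\Psi_{l,\lambda}$ for each resource $l$ and each $\lambda\in G$, initially equal to $\eta$. At each call it takes three steps.
\begin{enumerate}
\item Set $\pi_{t,l}=\sum_{\lambda\in G}\lambda\Psi_{l,\lambda}$, and call the responder with $y_{t,l}=\max\{\pi_{t,l},0\}$.
\item Define the \emph{booked consumption} by $\tilde c_{t,l}=c_{t,l}$ if $\pi_{t,l}\ge0$, and $\tilde c_{t,l}=1$ otherwise. The amount $\tilde c_{t,l}-c_{t,l}$ is written off.
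\item Replace each $\Psi_{l,\lambda}$ by $\Psi_{l,\lambda}\bigl(1+\lambda(\tilde c_{t,l}-\nu_l)\bigr)+\eta$.
\end{enumerate}
The number $\Psi_{l,\lambda}$ monitors windows of length about $\lambda^{-2}\log T$. Write-offs keep booked consumption from falling behind the target, which Section~\ref{sec:storage} requires.

\subsection{Choice of Parameters}
We set
\[
\Lambda=\lceil L^3\log T\rceil,\qquad n=\lceil T/\Lambda\rceil,\qquad \theta=R(n)+4H\sqrt{n\log T},\qquad \eta=T^{-4}.
\]
There will be $O(L\log T)$ phases, each costing $O(L^2\theta)$, and each replay will cost about $\theta/n$. The choice of $n$ balances these costs. The resulting \emph{learning cost} is
\[
\cR=170\,\Lambda\theta=O\bigl(\Lambda R(\lceil T/\Lambda\rceil)+HL^{3/2}\sqrt T\log T\bigr).
\]

\section{Analysis}
All proofs are in Appendix~\ref{app:proofs}. We begin with the responder and allow its bid prices to be arbitrary functions of the past. The first lemma bounds the number of phases and shows that a suitable distribution is always available for replay.

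\begin{lemma}\label{lem:phases}
All weights lie in $[0,1]$, and at most $5L\log T$ phases are opened. In every replay period, the chosen phase satisfies $\gamma_k(y_t)\ge-2H/T$.
\end{lemma}

The second lemma shows that $\gamma_k$ certifies the quality of $\xi_k$.

\begin{lemma}\label{lem:valid}
With probability at least $1-2/T$, the following statements both hold. In every phase $k$, the learning periods satisfy $\sum_t\Delta_{z_k}(a_t)\le R(n)$. For every closed phase $k$ and every $y\in Z$,
\[
\ell(\xi_k,y)\ge V(\nu)+\gamma_k(y)-\theta/n .
\]
\end{lemma}

The third lemma bounds the loss from running the learner at $z_k$ when the bid price is $y_t$.

\begin{lemma}\label{lem:mismatch}
On every sample path, the learning periods of phase $k$ satisfy
\[
\sum_t\ip{z_k-y_t}{\nu-c_t}\le32L^2\theta+2H .
\]
\end{lemma}

Together they give a guarantee that does not depend on the controller.

\begin{proposition}\label{prop:respond}
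Suppose Assumption~\ref{asp:base} holds. Let the set $\mathcal T$ of calls and the bid prices $y_t\ge0$ be chosen adaptively, possibly with knowledge of demand. Then
\[
\E\sum_{t\in\mathcal T}\bigl(V(\nu)-r_t-\ip{y_t}{\nu-c_t}\bigr)\le\cR-1 .
\]
\end{proposition}

For our controller, the sum of the $\Psi_{l,\lambda}$ is at most $1+\sum_t\ip{y_t}{c_t-\nu}$. This sum is nonnegative, so the bid-price term in Proposition~\ref{prop:respond} costs at most one. It is also polynomially bounded, so no window can deviate much. This gives the main theorem.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{asp:base} holds, and call a pacer with target $\nu\in[1/H,1]^L$ on an adaptively chosen set $\mathcal T$ of periods.
\begin{enumerate}
\item On every sample path, $c_t\le\tilde c_t$, and every set $I$ of consecutive calls satisfies
\[
\Bigl|\sum_{t\in I}(\tilde c_{t,l}-\nu_l)\Bigr|\le7\sqrt{|I|\log T}\qquad(l=1,\dots,L).
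\]
\item The revenue satisfies $\E\sum_{t\in\mathcal T}(V(\nu)-r_t)\le\cR$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rmk:stock}
With a fixed stock $T\rho$, call one pacer in every period with $\nu_l=\rho_l-7\sqrt{(\log T)/T}$. The stock is never exceeded, and the regret is at most $\cR+2H\sqrt{T\log T}\le2\cR$. If some $\nu_l<1/H$, then $\cR\ge T$ and the null policy meets this bound.
\end{remark}

\subsection{Replenished Inventory}\label{sec:storage}
By Theorem~\ref{thm:main}, a pacer behaves like a known price with sales rate $\nu$ and revenue rate $V(\nu)$. We can therefore insert pacers into a full-information control rule. Let
\begin{equation}\label{eq:kappa}
\kappa=10\sqrt{L\log T}+\sigma,\qquad\delta=L\kappa^2/B,\qquad q_t=\sum_{s\le t}(\tilde c_s-b_s).
\end{equation}
Run $2L$ pacers, with targets $\rho\pm\delta e_l$. In a period $t\equiv l\pmod L$, call the one with target $\rho-\delta e_l$ if $q_{t-1,l}>0$, and the one with target $\rho+\delta e_l$ otherwise. Dispose of the write-offs. If the deliveries ever violate \eqref{eq:delivery}, stop selling and discard any overflow.

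\begin{theorem}\label{thm:storage}
Suppose Assumption~\ref{asp:base} holds and $B\ge HL\kappa^2$. The policy above is feasible on every sample path, and
\[
\Reg\le T\,\omega\bigl(\rho,L\kappa^2/B\bigr)+2L\cR+3HL\kappa\sqrt T+1 .
\]
\end{theorem}

The first term does not involve the learner, and the others do not involve the buffer. In particular, $B$ may be far smaller than $R(T)$. If $\sigma=O(\sqrt{\log T})$ and $V$ is affine near $\rho$, a buffer of order $\log T$ already gives regret $O(L\cR)$.

The same policy controls queues. Read $b_t$ as observed service capacity and $c_t$ as admitted work. The backlog at resource $l$ is a maximum of sums $\sum_{s\in I}(c_{s,l}-b_{s,l})$ over intervals. The proof shows $|q_{t,l}|\le B$ while the firm sells, so the backlog never exceeds $2B$.

\subsection{Reusable Resources}
With reusable resources, past sales determine future supply. For the sharper bound below, we remove this feedback. Each returned unit is held back so that its cycle lasts exactly its holding time plus a constant. Units are then released according to independent renewal processes, and Theorem~\ref{thm:storage} applies.

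\begin{theorem}\label{thm:reusable}
Suppose Assumption~\ref{asp:base} holds.
\begin{enumerate}
\item For arbitrary holding times with known means, there is a feasible policy with
\[
\Reg\le6HT\sqrt{(\log T)/\mu}+\cR+1 .
\]
\item Suppose the law of each $U_{t,l}$ is known, and its largest value is at most $\chi$ times its smallest. There is $\kappa=O(\sqrt{L\log T})$ with the following property. For every integer $D$ with $2H^2L\kappa^2\le D\le\mu/5$, there is a feasible policy with
\[
\Reg\le\frac{5DT}{\mu}+T\,\omega\Bigl(\rho',\frac{HL\kappa^2}{D}\Bigr)+O(L\cR),\qquad\rho'_l=\frac{C_l}{\mu_l+5D}.
\]
The hidden constants depend only on $\chi$.
\end{enumerate}
\end{theorem}

Fix $L$, $H$ and $\chi$, and let $\mu/\log T$ be large. Suppose $\omega(\cdot,\delta)=O(\delta^\alpha)$ uniformly near $\rho$, with $\alpha\ge1$. Taking $D$ of order $\mu^{1/(1+\alpha)}(\log T)^{\alpha/(1+\alpha)}$ gives
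\[
\Reg=O\Bigl(T\bigl((\log T)/\mu\bigr)^{\alpha/(1+\alpha)}+\cR\Bigr).
\]
Here $\mu$ has the order of the smallest capacity. The exponents are $1/2$ at a kink and $2/3$ in the smooth case. Balseiro et al.\ (2023) show these to be tight for stock-dependent policies with \emph{known} demand, in continuous time.

\subsection{Personalized Pricing over a Network}
Suppose there are $M$ observable types, drawn i.i.d.\ with unknown frequencies. A type-$m$ consumer wants a known bundle $A_m\in\{0,1\}^L$ and buys if her valuation is at least the price. Her valuation has an unknown regular distribution on $[0,1]$, meaning that it has a density and a nondecreasing virtual value. Revenue is then concave in the purchase probability.

\begin{corollary}\label{cor:pricing}
In this model, Theorems~\ref{thm:main}--\ref{thm:reusable} and Remark~\ref{rmk:stock} hold with
\[
\cR=O\bigl(L^{3/2}(\sqrt M+H)\sqrt T\,(\log T)^{5/2}\bigr).
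\]
\end{corollary}

The smooth case arises as follows. Suppose each resource has a type, of frequency $f>0$, that uses only that resource. Suppose its revenue has a bounded second derivative in the purchase probability, and its optimal purchase probability is bounded away from $0$ and $1$. Shifting that probability by $\pm\delta/f$ shows that $\omega=O(\delta^2)$.

\section{Discussion}
\subsection{The Fundamental Limit with Known Demand}
The congestion term of Theorem~\ref{thm:storage} is necessary on each instance with one resource.

\begin{proposition}\label{prop:lower}
Let $L=1$, $c_t\in\{0,1\}$, $b_t\equiv\rho$ and $B\ge1$. Put $v=\rho(1-\rho)^2$. Every feasible policy, even one that knows demand, has
\[
\Reg\ge T\,\omega\bigl(\rho,v/(16B)\bigr)-2B/\rho .
\]
\end{proposition}

Take $H=\max\{4/\rho,1/(1-\rho)\}$ and apply Theorem~\ref{thm:storage} with the buffer $B'=1600B(\log T)/v$. The two congestion terms then coincide. Hence \emph{the learning firm with buffer $B'$ earns as much as the optimal informed dynamic policy with buffer $B$, up to $O(\cR+B/\rho)$}. This comparison does not involve the fluid benchmark.

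\subsection{Constraints in Each Single Period}
The literature on safe exploration (e.g., Pacchiano et al., 2021) constrains the conditional distribution $\zeta_t$ of each action given the past. It asks that $\bar c(\zeta_t)\le\rho$ in every period. Theorem~\ref{thm:main} cannot be strengthened in this way, even when outcomes are noiseless.

\begin{proposition}\label{prop:safe}
For each $T\ge5$, there is a class of instances with $L=1$, $\rho=1/2$ and deterministic outcomes that satisfies Assumption~\ref{asp:base} with $R(n)=2\sqrt n$ and has the following property. If a policy has $\bar c(\zeta_t)\le1/2$ almost surely for all $t$ on all instances, then its regret is at least $T^{2/3}/4$ on some instance.
\end{proposition}

Under a window constraint, the firm can try an action and compensate just afterwards. Under a per-period constraint, it must reserve capacity for the worst case beforehand.

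\subsection{Limitations}
We do not claim that the powers of $L$ and $\log T$ are optimal. We analyze exact centroids and covariances, and we do not treat their numerical approximation. Holding times may depend on the resource, but not on the consumer's type or the price. In that more general model, the mix of long and short rentals must also be kept stable, and the optimal mix is unknown. We leave it open.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Badanidiyuru, A., R. Kleinberg, and A. Slivkins (2018). Bandits with knapsacks. \emph{Journal of the ACM} 65(3).

Balseiro, S., W. Ma, and W. Zhang (2023). Dynamic pricing for reusable resources: The power of two prices. arXiv:2308.13822.

Bernasconi, M., M. Castiglioni, A. Celli, and F. Fusco (2024). Bandits with replenishable knapsacks: The best of both worlds. \emph{ICLR}.

Berry, R. and R. Gallager (2002). Communication over fading channels with delay constraints. \emph{IEEE Transactions on Information Theory} 48(5).

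Bertsimas, D. and S. Vempala (2004). Solving convex programs by random walks. \emph{Journal of the ACM} 51(4).

Besbes, O., A. Elmachtoub, and Y. Sun (2022). Static pricing: Universal guarantees for reusable resources. \emph{Operations Research} 70(2).

Besbes, O. and A. Zeevi (2009). Dynamic pricing without knowing the demand function. \emph{Operations Research} 57(6).

Besbes, O. and A. Zeevi (2012). Blind network revenue management. \emph{Operations Research} 60(6).

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics} 6(1).

Chen, N. and G. Gallego (2018). A primal-dual learning algorithm for personalized dynamic pricing with an inventory constraint. arXiv:1812.09234.

Daniely, A., A. Gonen, and S. Shalev-Shwartz (2015). Strongly adaptive online learning. \emph{ICML}.

Feng, Q., T. Ma, and R. Zhu (2026). Satisficing regret minimization in bandits with knapsacks. arXiv:2610.39321.

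Immorlica, N., K. Sankararaman, R. Schapire, and A. Slivkins (2022). Adversarial bandits with knapsacks. \emph{Journal of the ACM} 69(6).

Jia, H., C. Shi, and S. Shen (2024). Online learning and pricing for service systems with reusable resources. \emph{Operations Research} 72(3).

Kannan, R., L. Lov\'asz, and M. Simonovits (1995). Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete \& Computational Geometry} 13.

Kapralov, M. and R. Panigrahy (2011). Prediction strategies without loss. \emph{NeurIPS}.

Kim, J. and R. Randhawa (2018). The value of dynamic pricing in large queueing systems. \emph{Operations Research} 66(2).

Kleinberg, R. and T. Leighton (2003). The value of knowing a demand curve. \emph{FOCS}.

Kumar, R. and R. Kleinberg (2022). Non-monotonic resource utilization in the bandits with knapsacks problem. \emph{NeurIPS}.

Lov\'asz, L. and S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms} 30(3).

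Miao, S. and Y. Wang (2021). Network revenue management with nonparametric demand learning: $\sqrt T$-regret and polynomial dimension dependency. Working paper version.

Miao, S. and Y. Wang (2024). Demand balancing in primal-dual optimization for blind network revenue management. arXiv:2404.04467.

Nemirovski, A., S. Onn, and U. Rothblum (2010). Accuracy certificates for computational problems with convex structure. \emph{Mathematics of Operations Research} 35(1).

Pacchiano, A., M. Ghavamzadeh, P. Bartlett, and H. Jiang (2021). Stochastic bandits with linear constraints. \emph{AISTATS}.

Sankararaman, K. and A. Slivkins (2021). Bandits with knapsacks beyond the worst case. arXiv:2002.00253.

Sarkar, D. and A. Sinha (2026). A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. arXiv:2602.05019.

Singla, S. and Y. Wang (2024). Bandit sequential posted pricing via half-concavity. \emph{EC}; arXiv:2312.12794.

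Wang, Z., S. Deng, and Y. Ye (2014). Close the gaps: A learning-while-doing algorithm for single-product revenue management problems. \emph{Operations Research} 62(2).

Yang, Z., S. Varma, and L. Ying (2025). Near-optimal regret-queue length tradeoff in online learning for two-sided markets. Preprint.
\par}

\appendix
\section{Table of Notations}
\begin{center}
\begin{tabular}{ll}
\toprule
$\rho$, $\nu$ & Sustainable rates; target of a pacer\\
$V$, $\omega$ & Fluid value; its curvature\\
$R(n)$, $\cR$ & Regret of the base learner; learning cost\\
$F_k$, $z_k$, $\Sigma_k$ & Uncovered bid prices in phase $k$; their mean and covariance\\
$\xi_k$, $\gamma_k$ & Stored distribution; its certificate\\
$y_t$, $\tilde c_t$ & Announced bid price; booked consumption\\
$B$, $b_t$ & Buffer size; delivery\\
$C_l$, $\mu_l$ & Number of reusable units; mean holding time\\
\bottomrule
\end{tabular}
\end{center}

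\section{Proofs}\label{app:proofs}
We use three standard facts. For the first two, let $Y$ be uniform on a bounded convex set $F\subset\mathbb R^L$ of positive volume, with mean $z$ and covariance $\Sigma$.
\begin{enumerate}
\item[(F1)] Every $y\in F$ satisfies $\|\Sigma^{-1/2}(y-z)\|_2\le L+1$ (Kannan et al., 1995, Theorem 4.1).
\item[(F2)] For $S\ne0$, the variable $X=\ip{Y-z}{S}/\|\Sigma^{1/2}S\|_2$ is log-concave with mean $0$ and variance $1$. Hence $\PR(X\ge0)\ge1/e$, and its density is at most $1$ (Lov\'asz and Vempala, 2007, Lemmas 5.4 and 5.5).
\item[(F3)] Consider a martingale that starts at $0$ and has at most $n$ increments, each confined, given the past, to an interval of length $d$. Its absolute value ever exceeds $2d\sqrt{n\log T}$ with probability at most $2T^{-8}$ (Azuma--Hoeffding).
\end{enumerate}
We also use $\|y-z\|_1\le2H$ for $y,z\in Z$, and $\|\nu-c_t\|_\infty\le1$.

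\begin{proof}[Proof of Lemma~\ref{lem:boost}]
Let $J=\lceil\log_2(2T^2)\rceil$ and $x=4H\sqrt{n\log T}$. Run $J$ independent copies in rounds, with each surviving copy playing once per round, until $n$ periods have passed. After each round, drop every copy whose cumulative profit $\sum(r-\ip{z}{c})$ trails that of the best survivor by more than $2R_0(n)+2x$.

For the analysis, extend every copy to $n$ periods. By Markov's inequality, with probability at least $1-2^{-J}$ some copy has regret at most $2R_0(n)$. By (F3), with probability at least $1-2JT^{-8}$ every cumulative profit stays within $x$ of the sum of its conditional means. Both events hold with probability at least $1-T^{-2}$.

On these events the good copy is never dropped. A copy that survives a round therefore has regret at most $4R_0(n)+4x$ at that time, and one more round adds at most $2H\le x$. The total regret is at most $J(4R_0(n)+5x)$.
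\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phases}]
The weights lie in $[0,1]$ by (F1). Suppose phase $k$ closes. If $S^j=0$, then $h=0$ and $F_{k+1}$ is empty. Otherwise $h/\|\Sigma_k^{1/2}S^j\|_2\le1/8$, and (F2) gives
\[
\frac{\vol(F_{k+1})}{\vol(F_k)}\le\PR(X<1/8)\le1-\frac1e+\frac18<e^{-1/4}.
\]
So phase $k$ is opened only if $k\le4L\log T+1\le5L\log T$.

Consider a replay period, and let $F$ be the latest set $F_k$. Every $y\in Z\setminus F$ has $\gamma_i(y)\ge0$ for some closed phase $i$. If a phase is open, then $y_t\notin F$ and we are done. Otherwise the set $(1-1/T)y_t+Z/T\subseteq Z$ has larger volume than $F$, so it contains a point $y\notin F$. We have $\|y-y_t\|_1\le2H/T$. Each $\gamma_i$ is $1$-Lipschitz in $\|\cdot\|_1$, because $\|S^j\|_\infty\le W^j$. The claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
Condition on the history at the opening of phase $k$. The learner sees only its own outcomes, and each call to it is decided before the outcome is drawn. Its history is therefore an initial segment of an ordinary run of $\mathcal B(z_k,n)$. Since $\Delta_{z_k}\ge0$, the first statement fails for this phase with probability at most $T^{-2}$.

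The weights are determined before the outcomes. By (F3), throughout the phase and for all $j$,
\[
\Bigl\|\sum_sw_s^j\bigl(c_s-\bar c(a_s)\bigr)\Bigr\|_\infty\le2\sqrt{n\log T},
\]
except with probability $2L(2L+1)T^{-8}\le T^{-2}$. At most $T$ phases contain a learning period, so the total failure probability is at most $2/T$.

Suppose nothing fails, and phase $k$ closes with $j$ and $h$. By \eqref{eq:weak}, for $y\in Z$,
\begin{align*}
W^j\ell(\xi_k,y)&=\sum_sw_s^j\bigl(\ell(a_s,z_k)+\ip{y-z_k}{\nu-\bar c(a_s)}\bigr)\\
&\ge W^jV(\nu)-R(n)+\ip{y-z_k}{S^j}-4H\sqrt{n\log T}\\
&=W^j\bigl(V(\nu)+\gamma_k(y)\bigr)-(\theta-h).
\end{align*}
Either $h=\theta$, or $h=0$ and $W^j=n$. Dividing by $W^j$ proves the second statement.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mismatch}]
The last learning period of the phase contributes at most $2H$. Take all sums over the earlier learning periods. The phase had not closed after them, so $\|\Sigma_k^{1/2}S^j\|_2<8\theta$ for all $j\neq0$. Since $u_{t,i}=w_t^{+i}-w_t^{-i}$,
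\begin{align*}
\sum_t\ip{z_k-y_t}{\nu-c_t}&=-(L+1)\sum_t\ip{u_t}{\Sigma_k^{1/2}(\nu-c_t)}\\
&=(L+1)\sum_{i=1}^L\bigl(\Sigma_k^{1/2}(S^{-i}-S^{+i})\bigr)_i\le16L(L+1)\theta\le32L^2\theta .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:respond}]
In a shut-off period, $\ip{y_t}{\nu}>1\ge V(\nu)$, so the summand is negative. In a replay period, its conditional mean is $V(\nu)-\ell(\xi_k,y_t)$. In a learning period, write it as
\[
\bigl(V(\nu)-r_t-\ip{z_k}{\nu-c_t}\bigr)+\ip{z_k-y_t}{\nu-c_t}.
\]
Given the past and $a_t$, the first part has mean $V(\nu)-\ell(a_t,z_k)\le\Delta_{z_k}(a_t)$. Lemma~\ref{lem:mismatch} bounds the sum of the second parts on every path.

On the event of Lemma~\ref{lem:valid}, the conditional means total at most $R(n)$ over the learning periods of each phase. By Lemma~\ref{lem:phases}, they are at most $\theta/n+2H/T$ in each replay period. Off that event, each is at most $1+H\le2H$, which adds at most $4H$ in expectation. Using $R(n)+2H\le\theta$ and $T/n\le\Lambda$, the expected sum is at most
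\[
5L\log T\cdot33L^2\theta+\Lambda\theta+6H\le168\Lambda\theta\le\cR-1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly $c_t\le\tilde c_t$. Let $x_t=\tilde c_t-\nu\in[-1,1]^L$. If $\pi_{t,l}<0$, then $x_{t,l}\ge0$. Hence
\[
\ip{\pi_t}{x_t}\le\ip{y_t}{c_t-\nu}\le H .
\]
The last step holds because either $y_t\in Z$ or $c_t=0$.

Every $\Psi_{l,\lambda}$ is always at least $\eta$. A call changes their sum $\Psi$ by exactly $\ip{\pi_t}{x_t}+L|G|\eta$. Also $(T+1)L|G|\eta\le2T^2(T+1)T^{-4}\le1$. After any number of calls, therefore,
\begin{equation}\label{eq:potential}
0\le\Psi\le1+\sum_t\ip{y_t}{c_t-\nu}\le1+HT .
\end{equation}
In particular $\sum_{t\in\mathcal T}\ip{y_t}{\nu-c_t}\le1$. Part 2 follows from Proposition~\ref{prop:respond}.

For part 1, let $m=|I|$ and $A=7\log T$. After the last call in $I$,
\[
\Psi_{l,\lambda}\ge\eta\prod_{t\in I}(1+\lambda x_{t,l})\ge\eta\exp\Bigl(\lambda\sum_{t\in I}x_{t,l}-\lambda^2m\Bigr),
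\]
because $\log(1+s)\ge s-s^2$ for $|s|\le1/2$. By \eqref{eq:potential} and $(1+HT)/\eta\le T^7$, we get
\[
\Bigl|\sum_{t\in I}x_{t,l}\Bigr|\le\lambda m+A/\lambda\qquad\text{for every positive }\lambda\in G .
\]
If $m\ge4A$, then $G$ contains a $\lambda$ between $\frac12\sqrt{A/m}$ and $\sqrt{A/m}$. This gives the bound $\frac52\sqrt{Am}\le7\sqrt{m\log T}$. If $m<4A$, the left side is at most $m\le2\sqrt{Am}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:storage}]
Since $\delta\le1/H\le1/5$, all targets lie in $[1/H,1]^L$. Let $I$ be an interval before the policy stops. Let $n_l^\pm(I)$ count the calls in $I$ to the pacer with target $\rho\pm\delta e_l$. Apply Theorem~\ref{thm:main} to each of the $2L$ pacers and sum using the Cauchy--Schwarz inequality. With \eqref{eq:delivery} and $7\sqrt2<10$, this gives
\begin{equation}\label{eq:net}
\Bigl|\sum_{t\in I}(\tilde c_{t,l}-b_{t,l})-\delta\bigl(n_l^+(I)-n_l^-(I)\bigr)\Bigr|\le\kappa\sqrt{|I|}+\kappa^2 .
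\end{equation}

\emph{Feasibility.} Suppose $q_{t,l}>0$. Let $s<t$ be the last time with $q_{s,l}\le0$, and let $I=(s,t]$. Resource $l$ has at least $|I|/L-1$ turns in $I$, and at most one of them uses the higher target. By \eqref{eq:net},
\[
q_{t,l}\le\kappa\sqrt{|I|}+\kappa^2-\delta\Bigl(\frac{|I|}{L}-3\Bigr)\le\frac{L\kappa^2}{4\delta}+\kappa^2+3\delta\le\frac{L\kappa^2}{\delta}=B .
\]
The symmetric argument gives $q_{t,l}\ge-B$. So the stock $B-q_{t,l}$ stays in $[0,2B]$. A violation of \eqref{eq:delivery} is seen before the action of that period, so the policy is always feasible.

\emph{Revenue.} Let $V_l^\pm=V(\rho\pm\delta e_l)$, and let $n_l^\pm$ be the total numbers of calls. By Theorem~\ref{thm:main},
\[
\E\sum_tr_t\ge\E[\Gamma]-2L\cR,\qquad\Gamma=\sum_l\bigl(n_l^+V_l^++n_l^-V_l^-\bigr)\ge0 .
\]
Suppose the policy never stops. Concavity gives $0\le(V_l^+-V_l^-)/2\le\delta/(\rho_l-\delta)\le H\delta$. If $n_l^->0$, let $t$ be the last call to that pacer. Then $q_{t-1,l}>0$, and \eqref{eq:net} on $[1,t-1]$ gives
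\[
\delta(n_l^--n_l^+)\le\min\{T,\ \kappa\sqrt T+\kappa^2+1\}\le3\kappa\sqrt T .
\]
This bound is trivial if $n_l^-=0$. Hence
\begin{align*}
\Gamma&=\sum_l\Bigl[(n_l^++n_l^-)\frac{V_l^++V_l^-}{2}-(n_l^--n_l^+)\frac{V_l^+-V_l^-}{2}\Bigr]\\
&\ge T\bigl(V(\rho)-\omega(\rho,\delta)\bigr)-3HL\kappa\sqrt T .
\end{align*}
The right side is at most $T$, and the policy stops with probability at most $1/T$. So $\E[\Gamma]$ is at least the right side minus one.
\end{proof}

For Theorem~\ref{thm:reusable} we need a concentration bound for renewal processes.

\begin{lemma}\label{lem:renewal}
Consider $C$ independent stationary renewal processes on the integers, whose gaps lie in $[a,\chi a]$ and have mean $m\ge C$. Let $N$ be their total number of renewals in an interval $I$. For $x\ge1$, with probability at least $1-4e^{-x}$,
\[
\bigl|N-C|I|/m\bigr|=O\bigl(\chi^{3/2}\sqrt{|I|x}+x\bigr).
\]
\end{lemma}

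\begin{proof}
If $|I|\le a$, each process renews at most once in $I$. Then $N$ is binomial with mean $C|I|/m\le|I|$, and Bernstein's inequality applies.

Let $|I|>a$. Let $N_j\le2|I|/a$ be the count of process $j$, and let $g_{j,1},g_{j,2},\dots$ be the gaps that follow its renewals from the start of $I$ onward. Then $E_j=\sum_{i\le N_j}g_{j,i}-|I|$ satisfies $|E_j|\le\chi a$, and
\[
mN_j-|I|=E_j+\sum_{i\le N_j}(m-g_{j,i}).
\]
The event $\{N_j\ge i\}$ is determined before $g_{j,i}$ is drawn. So the last sum is a martingale with at most $2|I|/a$ increments, each bounded by $\chi a$. Stationarity gives $\E N_j=|I|/m$, and hence $\E E_j=0$.

Sum over $j$ and apply Azuma--Hoeffding to the two terms. With probability at least $1-4e^{-x}$, both are $O(\chi\sqrt{aC|I|x})$. Divide by $m$, and use $aC\le m^2$ and $\chi\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reusable}]
\emph{Part 1.} Let $\epsilon=4H\sqrt{(\log T)/\mu}$. If $\epsilon>3/4$, the null policy meets the bound. Otherwise run one pacer with target $\nu=(1-\epsilon)\rho$, and stop selling if some resource is ever fully occupied.

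Consider the run that never stops. Its sales are independent of the holding times. Given the sales, the occupancy of resource $l$ in period $t$ is a sum of independent Bernoulli variables. Let $U$ be an independent holding time of resource $l$. By Theorem~\ref{thm:main} and Jensen's inequality, the mean of the occupancy is
\[
\E_U\sum_{s\ge1,\ t-U<s\le t}c_{s,l}\le\nu_l\mu_l+7\sqrt{\mu_l\log T}\le C_l-9\sqrt{\mu_l\log T}.
\]
The last step uses $\rho_l\ge4/H$. As $C_l\le\mu_l$, Bernstein's inequality shows that the occupancy reaches $C_l$ with probability at most $T^{-40}$. So the policy stops with probability at most $1/T$. Since $V(\nu)\ge V(\rho)-\epsilon$, the regret is at most $\epsilon T+\cR+1$.

\emph{Part 2: the policy.} Each unit of resource $l$ has a sequence of \emph{release times} in $(-D,\infty)$, with gaps distributed as $U_{t,l}+5D$. The firm draws the first release times independently from the stationary delay distribution. At a release time, the unit joins a first-in first-out pool. Let $b_{t,l}$ be the number of releases in period $t$.

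Run the policy of Theorem~\ref{thm:storage} with these deliveries, rates $\rho'$, $B=D/H$, and a value $\sigma=O(\sqrt{\log T})$ fixed below. Let $\kappa$ be as in \eqref{eq:kappa}. We have $\rho'_l\ge2/H$ and $\delta=HL\kappa^2/D\le1/H$, so all targets are admissible. Also stop at once if the inequality in \eqref{eq:delivery} fails on $(-D,0]$.

Whenever $\tilde c_{t,l}=1$, the oldest unit leaves the pool. If it was released at time $s$, its next release is at $s+U+5D$. Here $U$ is its holding time if it is rented, and a simulated holding time if it is written off.

\emph{Feasibility.} Since $D\ge2H^2\sigma^2$ and $H\ge5$, we have $\sigma\sqrt D+\sigma^2\le B\le\rho_l'D/2$. Until the policy stops, the interval $(-D,0]$ and every later window of $D$ periods thus contain between $\rho'_lD/2$ and $3\rho'_lD/2$ releases. In particular, the initial pool size $X_0$ satisfies $B\le X_0\le3\rho'_lD/2$. The proof of Theorem~\ref{thm:storage} gives $|q_{t,l}|\le B$, so the pool never runs short.

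Take a unit released at time $s$, and put $s^+=\max\{s,0\}$. By period $s^++4D$, the number of withdrawals is at least
\[
\sum_{t=1}^{s^++4D}b_{t,l}-B\ge\sum_{t=1}^{s^+}b_{t,l}+2\rho'_lD-B\ge\sum_{t=1}^{s^+}b_{t,l}+X_0 .
\]
So the unit leaves the pool by period $s^++4D<s+5D$, unless the policy has stopped or the horizon has ended. It is therefore returned before its next release, and the firm then knows that release time. By induction on the period, the policy is implementable and feasible.

\emph{Regret.} Each gap is assigned to a unit before it is drawn, and is independent of the past. When the policy ends, fill in all remaining gaps with independent draws. By the previous paragraph, this adds no release to the periods already observed. For each resource, the completed release times form $C_l$ independent stationary renewal processes of total rate $\rho'_l$.

Apply Lemma~\ref{lem:renewal} with $x=6\log T$ and take a union bound over resources and intervals. For a suitable $\sigma=O(\chi^{3/2}\sqrt{\log T})$, the policy stops with probability at most $1/T$. The revenue argument of Theorem~\ref{thm:storage} now applies with $\rho'$. Finally, $V(\rho')\ge V(\rho)-5D/\mu$ and $H\kappa\sqrt T=O(\cR)$.
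\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pricing}]
Call a function on $[0,1]$ \emph{half-concave} if it is single-peaked, and concave and $1$-Lipschitz to the left of its peak. Singla and Wang (2024, Section 2) prove two results. First, the revenue $p\,\PR(v\ge p)$ of a regular distribution with support in $[0,1]$ is half-concave. Second, when this revenue function is half-concave, there is a posted-price algorithm that observes only revenues and has expected regret $O(\sqrt n\log(2n))$ over $n$ buyers.

Fix $z$ and a type $m$, and let $\beta=\ip{z}{A_m}$. Prices below $\beta$ are never needed. The markup $p\in[0,1]$ earns expected profit $p\,\PR(v\ge\beta+p)$, which is the revenue function of the valuation $\max\{v-\beta,0\}$.

If $\PR(v\ge\beta)=0$, this function is zero. Otherwise it equals $\PR(v\ge\beta)$ times the revenue function of $v-\beta$ given $v\ge\beta$. That conditional law is regular, because its virtual value is a translate of the original one. Multiplying by a number in $(0,1]$ preserves half-concavity, so the algorithm applies.

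Run one copy for each type, restarting it whenever the number of arrivals of that type doubles. If the types arrive $n_1,\dots,n_M$ times, the expected regret is
\[
O\Bigl(\sum_m\sqrt{n_m}\log T\Bigr)=O(\sqrt{Mn}\log T).
\]
Now apply Lemma~\ref{lem:boost} and use $\Lambda\sqrt n=O(L^{3/2}\sqrt{T\log T})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Put $\delta=v/(16B)\le\rho/2$. Let $q_t\in[-B,B]$ be $B$ minus the stock after period $t$. Let $d_t=q_t-q_{t-1}$, and let $m_t$ be its conditional mean given the past. Free disposal gives $d_t\ge c_t-\rho$, so the conditional mean of $r_t$ is at most $V(\rho+m_t)$.

Let $z\in[0,1/\rho]$ be a supergradient of $V$ at $\rho$. The function $\phi(u)=V(\rho)+zu-V(\rho+u)$ is convex and nonnegative, with $\phi(0)=0$. Since $|\sum_t\E m_t|=|\E q_T|\le B$,
\begin{equation}\label{eq:phi}
\Reg\ge\sum_t\E\phi(m_t)-B/\rho .
\end{equation}
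We distinguish three cases.

If $T<12B^2/v$, then $T\omega(\rho,\delta)\le T\delta/(2\rho)\le B/\rho$, and \eqref{eq:phi} proves the claim.

If $\sum_t\E c_t\le\rho T/2$, the expected revenue is at most $TV(\rho-\delta)\le TV(\rho)-2T\omega(\rho,\delta)$.

In the remaining case, use $d_t^2\ge(1-\rho)^2c_t$ and $q_T^2=\sum_t(2q_{t-1}d_t+d_t^2)$. These give
\[
vT/2\le\sum_t\E d_t^2\le B^2+2B\sum_t\E|m_t| .
\]
Together with $|\sum_t\E m_t|\le B$, this shows that the positive and the negative parts of $m_t$ each have expected total at least $vT/(8B)-3B/4\ge\delta T$. Jensen's inequality, applied to the two parts separately, yields
\[
\sum_t\E\phi(m_t)\ge T\bigl(\phi(\delta)+\phi(-\delta)\bigr)=2T\omega(\rho,\delta).
\]
The claim follows from \eqref{eq:phi}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:safe}]
Let $m=\lceil T^{2/3}\rceil$ and $\epsilon=m^{-1/2}$. Besides the null action, there is a known action with $(r,c)=(1/2,1)$, and one action for each label in $[0,1]$. An instance consists of distinct labels $x_1=0,x_2,\dots,x_{m+1}$ and bits $\beta_1,\dots,\beta_m$. For $i\le m$, action $x_i$ gives $(r,c)=(\beta_i/2,\beta_i)$ and reveals $x_{i+1}$. Action $x_{m+1}$ gives $(1/4+\epsilon,1/2)$. All other labels give $(0,0)$. Thus $V(1/2)=1/4+\epsilon$.

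If $|z-1/2|\ge2\epsilon$, one of the two known actions is optimal at cost $z$. Otherwise $x_{m+1}$ is optimal, and every action loses at most $2\epsilon$. Following the chain of labels then has regret at most $2\epsilon\min\{n,m\}\le2\sqrt n$. So Assumption~\ref{asp:base} holds.

Now draw the hidden labels and the bits independently and uniformly. Almost surely, the policy puts no mass on an unrevealed label. Consider a period in which the last revealed label is $x_i$, with $i\le m$. Let $p$ be the probability of playing $x_i$, and let $k$ be the expected consumption from all other actions.

The history is independent of $\beta_i$. Feasibility for $\beta_i=1$ therefore forces $k+p\le1/2$. Averaged over $\beta_i$, the revenue is $k/2+p/4\le1/4-p/4$. The period thus has regret at least $\epsilon+p/4$. All other periods have nonnegative regret, by the constraint.

Let $\tau$ count the periods that begin before $x_{m+1}$ is revealed, and let $N$ count the distinct actions among $x_1,\dots,x_m$ that are played. The average regret is at least $\E[\epsilon\tau+N/4]$. Either $\tau=T$ or $N=m$, so it is at least $\min\{\epsilon T,m/4\}\ge T^{2/3}/4$.
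\end{proof}

\end{document}
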